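# When the Hilbert Sinkhorn Divergence Is a Squared Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn divergence and its kernel version, the Hilbert Sinkhorn divergence (HSD), are routinely used as distances. Yet the square root of the debiased divergence is known to violate the triangle inequality in general. We show that this is governed by the reproducing kernel Hilbert space (RKHS) of the Gibbs kernel. If the Gibbs kernel is a Green kernel, the triangle inequality holds exactly. This covers, at every regularization strength, all tree metrics, all graph resolvents and the Laplace-kernel HSD on the line. It also covers every metric on $n$ points once $\epsilon\log n$ is added to the off-diagonal costs. Conversely, an RKHS quantity that equals one precisely for Green kernels is bounded by a universal constant whenever the triangle inequality holds. For the Gaussian-kernel HSD, the triangle inequality fails at every bandwidth and every regularization.

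## 1. Introduction

Optimal transport turns a distance between samples into a distance between distributions. Entropic regularization [3] makes it smooth and fast to compute, and debiasing [6] makes it vanish on the diagonal again. The triangle inequality is lost along the way. Without it, approximation errors cannot be added, and the usual guarantees for metric search and clustering do not apply.

**Related work.** Earlier results fall into three classes. The first concerns the other metric axioms. Feydy et al. [5] proved that the debiased divergence is nonnegative and separates measures, for Lipschitz costs on compact spaces with a positive definite universal Gibbs kernel. Cuturi [3] proved a triangle inequality for a different quantity, transport under a hard entropy constraint, which need not vanish on the diagonal.

The second class starts from the failure of the triangle inequality. Lavenant et al. [8, Sec. 7.1] gave a proof of this failure, which they describe as well known. They replaced the divergence by the geodesic distance of its Hessian. That geometry is under active study [9, 12], but evaluating its distance requires an optimization over paths of measures.

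The third class moves the samples to an RKHS before transporting them [15]. Li et al. [10] added entropic regularization to obtain the HSD and sought variational representations of it in the RKHS. They used it, with a Gaussian kernel, as a distance between images and between persistence diagrams.

**Motivations.** The construction of [10] makes the kernel a design choice, so one can ask which kernels produce a true distance. At $\epsilon=0$ and $\epsilon=\infty$ the debiased HSD is a squared Wasserstein distance and a squared maximum mean discrepancy, respectively. Both satisfy the triangle inequality for every kernel. For $0<\epsilon<\infty$ we know of no earlier positive result, for the HSD or for any other debiased Sinkhorn divergence.

**Contributions.**

- We prove the exact triangle inequality whenever the Gibbs kernel is a Green kernel (Thm. 1). In particular, every finite Wasserstein-1 problem has, at every $\epsilon$, a Sinkhorn approximation that is a squared metric (Cor. 2).
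- We prove a converse up to a universal constant, valid for every strictly positive definite Gibbs kernel (Thm. 2). We also settle the Gaussian kernel used in [10] (Thm. 3).

| Space and cost | Squared metric? |
|---|---|
| Tree with its distance | for every $\epsilon$ |
| Graph with a resolvent as Gibbs kernel | always |
| $n$ points, any metric plus $\epsilon\log n$ off the diagonal | for every $\epsilon$ |
| $\mathbb R$, HSD with the Laplace kernel | for every $\epsilon$ |
| $\mathbb R^d$, HSD with the Gaussian kernel | for no $\epsilon$ |
| $\mathbb R$, $\lvert x-y\rvert^p$ with $0<p\le 2$ | exactly when $p\le1$ |
| $\mathbb R^d$ with $d\ge2$, $\lVert x-y\rVert$ | for no $\epsilon$ |

## 2. Preliminary

Let $\mathcal X$ be a metric space, $\mathbb P(\mathcal X)$ its compactly supported probability measures, and $\Pi(\mu,\nu)$ the set of couplings. Fix a continuous symmetric cost $c$ and $\epsilon>0$. We assume that the *Gibbs kernel* $K=e^{-c/\epsilon}$ is strictly positive definite, meaning that its Gram matrix $K_V$ is positive definite for every finite $V\subset\mathcal X$.

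**Definition 1 (Sinkhorn divergence)** *For $\mu,\nu\in\mathbb P(\mathcal X)$, let*
$$\mathcal W_\epsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
$$\mathcal S_\epsilon(\mu,\nu)=\mathcal W_\epsilon(\mu,\nu)-\tfrac12\mathcal W_\epsilon(\mu,\mu)-\tfrac12\mathcal W_\epsilon(\nu,\nu).$$

**Definition 2 (Hilbert Sinkhorn divergence)** *For a continuous kernel $k$ with injective feature map $\phi:\mathcal X\to\mathcal H$, the HSD is $\mathcal S_\epsilon$ for the cost*
$$c_{\mathcal H}(x,y)=\|\phi(x)-\phi(y)\|_{\mathcal H}^2=k(x,x)+k(y,y)-2k(x,y).$$

Li et al. [10] work with $\mathcal W_\epsilon$. We debias because $\mathcal W_\epsilon(\mu,\mu)$ is usually positive. The Gibbs kernel of $c_{\mathcal H}$ is a Gaussian kernel on $\mathcal H$, so it is strictly positive definite and universal on compact sets [2].

We call $\mathcal S_\epsilon$ a *squared metric* if $\sqrt{\mathcal S_\epsilon}$ satisfies the triangle inequality on $\mathbb P(\mathcal X)$. Separation holds for finitely supported measures by Prop. 1 below. For costs $c_{\mathcal H}$ it holds on all of $\mathbb P(\mathcal X)$, by [5, Thm. 1] applied in the feature space.

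For a finitely supported signed measure $\alpha$, write $\alpha(f)=\int f\,d\alpha$, and let $K\alpha=\int K(\cdot,y)\,d\alpha(y)$ be its embedding in the RKHS of $K$. Set
$$\langle\alpha,\beta\rangle=\alpha(K\beta),\qquad \|\alpha\|^2=\langle\alpha,\alpha\rangle,\qquad \Gamma_{\alpha,\beta}(x,y)=\alpha(x)K(x,y)\beta(y).$$
For nonnegative arrays, $\mathrm{KL}(p\,|\,q)=\sum (p\log(p/q)-p+q)$. We abbreviate $F=-\mathcal W_\epsilon/\epsilon$ and $S=\mathcal S_\epsilon/\epsilon$.

We use Sinkhorn's theorem [11, Ch. 4]. For finitely supported $\mu,\nu$ there are $\alpha,\beta\ge0$ satisfying the first two equations below, and any such pair satisfies the third:
$$\mu=\alpha\cdot K\beta,\qquad \nu=\beta\cdot K\alpha,\qquad F(\mu,\nu)=\mu(\log K\beta)+\nu(\log K\alpha).\tag{1}$$
If $\mu=\nu$, one can take $\alpha=\beta$. We denote this measure by $\alpha_\mu$.

## 3. Green kernels

### 3.1. Formulation

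**Definition 3 (Green kernel)** *$K$ is a Green kernel if, for every finite $V$, the off-diagonal entries of $K_V^{-1}$ are nonpositive.*

Such Gram matrices are the symmetric inverse M-matrices. Up to diagonal scaling, they are Green functions of killed reversible Markov chains [4]. The next quantity measures how far a kernel is from this class.

**Definition 4 (Bridge constant)** *With the supremum over nonzero, finitely supported $\alpha,\beta,\sigma\ge0$, let*
$$B(K)=\sup\frac{\sigma\big(\min(K\alpha,K\beta)\big)}{\|\sigma\|\sqrt{\langle\alpha,\beta\rangle}}.\tag{2}$$

The ratio is large when $\sigma$ connects $\alpha$ to $\beta$ much better than they are connected directly. Taking $\alpha=\beta=\sigma$ shows that $B(K)\ge1$.

### 3.2. Variational representations

The first representation holds for every $K$. It rests on the formula for self-transport in [5].

**Proposition 1 (Minimum representation)** *For finitely supported $\mu,\nu$,*
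$$S(\mu,\nu)=\min_{\alpha,\beta\ge0,\ \pi\in\Pi(\mu,\nu)}\ \tfrac12\|\alpha-\beta\|^2+\mathrm{KL}(\pi\,|\,\Gamma_{\alpha,\beta}),$$
*and the minimum is attained with $\alpha=\alpha_\mu$, $\beta=\alpha_\nu$.*

The second is special to Green kernels, which the bridge constant detects exactly.

**Proposition 2 (Characterization)** *$K$ is a Green kernel if and only if $B(K)=1$. This holds whenever $\mathcal X$ is countable and $K=Q^{-1}$ for a bounded, invertible, positive definite operator $Q$ on $\ell^2(\mathcal X)$ with nonpositive off-diagonal entries.*

**Proposition 3 (Saddle representation)** *Let $K$ be a Green kernel, let $\mu,\nu$ be supported in a finite set $V$, and put $Q=K_V^{-1}$. For $\rho\in(0,\infty)^V$ and $\theta\in\mathbb R^V$ define*
$$L_{\mu,\nu}(\rho,\theta)=1+\tfrac12(\mu+\nu)(\log\rho)+(\mu-\nu)(\theta)-\sum_iQ_{ii}\rho_i+\sum_{i\ne j}|Q_{ij}|\sqrt{\rho_i\rho_j}\cosh(\theta_i-\theta_j).$$
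*There is a pair $(\rho^*,\theta^*)$, with $\theta^*=0$ if $\mu=\nu$, such that for all $\rho,\theta$,*
$$L_{\mu,\nu}(\rho,\theta^*)\le F(\mu,\nu)\le L_{\mu,\nu}(\rho^*,\theta).$$

The variables $(\rho,\theta)$ are a static form of the Hopf–Cole variables used for Schrödinger bridges [1].

## 4. Theoretical properties

We establish sufficiency, necessity up to a constant, and failure for the Gaussian kernel. Complete proofs are in the supplement.

### 4.1. Triangle inequality

By Prop. 3, it suffices to build test functions for the pairs $(\mu_1,\mu_3)$ and $(\mu_i,\mu_i)$ from the optimizers for $(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$. The following lemma does this point by point.

**Lemma 1 (Gluing)** *Let $a,b>0$ with $a+b=1$. For $x,y>0$ put*
$$z=bx+ay,\quad X=z(x/z)^{1/a},\quad Y=z(y/z)^{1/b},\quad W=2ax+2by-2abz-a^2X-b^2Y.$$
*Then $W\ge x^ay^b$. Moreover, for any second pair $(x',y')$,*
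$$\sqrt{WW'}+a^2\sqrt{XX'}+b^2\sqrt{YY'}+2ab\sqrt{zz'}\ \ge\ 2a\sqrt{xx'}+2b\sqrt{yy'}.\tag{3}$$

**Theorem 1 (Triangle inequality)** *If $e^{-c/\epsilon}$ is a Green kernel, then for all $\mu_1,\mu_2,\mu_3\in\mathbb P(\mathcal X)$,*
$$\sqrt{\mathcal S_\epsilon(\mu_1,\mu_3)}\le\sqrt{\mathcal S_\epsilon(\mu_1,\mu_2)}+\sqrt{\mathcal S_\epsilon(\mu_2,\mu_3)}.$$

**Remark.** The exponent $1/2$ cannot be increased, because $\mathcal S_\epsilon$ vanishes to second order on the diagonal [8].

### 4.2. A converse

If $B(K)$ is large, a little mass placed at $\sigma$ makes transport from $\alpha$ to $\beta$ much cheaper. A detour through a measure containing this mass is then shorter than the direct route.

**Theorem 2 (Necessity)** *Suppose that $\kappa\ge1$ and*
$$\sqrt{\mathcal S_\epsilon(\mu_1,\mu_3)}\le\kappa\Big(\sqrt{\mathcal S_\epsilon(\mu_1,\mu_2)}+\sqrt{\mathcal S_\epsilon(\mu_2,\mu_3)}\Big)\tag{4}$$
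*for all finitely supported probability measures. Then $B(K)\le2+(15\kappa)^3$.*

Thus, for every space, cost and regularization in our setting,
$$B(K)=1\quad\Longrightarrow\quad\mathcal S_\epsilon\text{ is a squared metric}\quad\Longrightarrow\quad B(K)\le3377.$$

### 4.3. The Gaussian kernel

**Theorem 3 (Gaussian HSD)** *For $k(x,y)=e^{-\|x-y\|^2/\tau^2}$ on $\mathbb R^d$, the HSD is not a squared metric for any $d\ge1$, $\tau>0$ or $\epsilon>0$.*

Here $e^{-2/\epsilon}\le K\le1$, so (2) gives $B(K)\le e^{2/\epsilon}$. Hence the sufficient condition $B(K)=1$ cannot be relaxed to $B(K)\le1+\delta$ for any $\delta>0$.

## 5. Applications

### 5.1. Trees, lines and graphs

**Corollary 1** *For every $\epsilon>0$, $\mathcal S_\epsilon$ is a squared metric in each of these cases.*

*(a) $\mathcal X$ is a subset of a metric tree and $c$ is its distance.*

*(b) $\mathcal X=\mathbb R$ and $c=\psi(|x-y|)$, where $\psi$ is a nonconstant continuous Bernstein function with $\psi(0)=0$. This includes $|x-y|^p$ for $0<p\le1$, and the HSD of the Laplace kernel $e^{-|x-y|/\tau}$.*

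*(c) $\mathcal X$ is a finite connected graph with positive edge weights and Laplacian $\Lambda$, and $K=(D+\Lambda)^{-1}$ for a positive diagonal matrix $D$.*

The kernel in (c) is one implicit step of the heat equation, the device used for transport on geometric domains in [14]. Each Sinkhorn iteration then costs two sparse linear solves.

### 5.2. Histograms

For a cost on $n\ge3$ points that vanishes on the diagonal, let $\operatorname{gap}(c)$ be the minimum of $c(x,y)+c(y,z)-c(x,z)$ over distinct $x,y,z$.

**Corollary 2** *If $\operatorname{gap}(c)\ge\epsilon\log n$, then $K$ is automatically strictly positive definite and $\mathcal S_\epsilon$ is a squared metric. If $\operatorname{gap}(c)\le-17\epsilon$, it is not a squared metric. For each $n\ge4$, the property also fails for some cost with gap $\epsilon(\log n-18)$.*

For any metric $d$, the cost $d+\epsilon\log n\cdot\mathbf 1_{x\ne y}$ therefore gives a squared metric. Since $0\le \mathrm{KL}(\pi\,|\,\mu\otimes\nu)\le\log n$, this divergence is within $2\epsilon\log n$ of the Wasserstein-1 distance of $d$. The correction has the same order as the usual worst-case entropic error.

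For the Laplace kernel in any dimension, $c_{\mathcal H}$ is a metric. Its HSD on $n$ fixed points thus becomes a squared metric once $\frac\epsilon2\log n$ is added to the diagonal of the Gram matrix of $k$.

### 5.3. Euclidean space

**Corollary 3** *Let $c=\|x-y\|^p$ on $\mathbb R^d$. If $1<p\le2$, or if $p=1$ and $d\ge2$, then (4) fails for every finite $\kappa$.*

A logarithmic correction of the distance cost restores the inequality.

**Corollary 4** *Let $G$ be the integral kernel of $(I-\epsilon^2\Delta)^{-1}$ on $\mathbb R^d$, and let $c=-\epsilon\log G$. Then $\sqrt{\mathcal S_\epsilon}$ is finite and satisfies the triangle inequality on measures with bounded, compactly supported densities.*

For $d=3$ this cost is $\|x-y\|+\epsilon\log\|x-y\|$, up to an additive constant.

## 6. Conclusion

The Sinkhorn divergence is a squared metric for Green kernels, and only for kernels with a universally bounded bridge constant. We do not have an exact criterion in the range $1<B(K)\le3377$. We also leave open the costs $\|x-y\|^p$ with $p<1$, and the uncorrected Laplace HSD, on $\mathbb R^d$ with $d\ge2$.

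## Supplement

### A. Proofs of the propositions

**Proof of Prop. 1.** Expanding the square and the logarithm, the objective equals
$$\sum\pi\log\frac{\pi}{K\cdot(\mu\otimes\nu)}+J_\mu(\alpha)+J_\nu(\beta),\qquad J_\mu(\alpha)=\mu\Big(\log\frac\mu\alpha\Big)+\frac{\|\alpha\|^2-1}2.$$
The first term has minimum $-F(\mu,\nu)$. The function $J_\mu$ is convex. Its gradient at $\alpha_\mu$ vanishes on the support of $\mu$ and is positive elsewhere. Its minimum over $\alpha\ge0$ is therefore $J_\mu(\alpha_\mu)=\frac12F(\mu,\mu)$, by (1). ∎

In particular $S\ge0$. If $S(\mu,\nu)=0$, then $\pi=\Gamma_{\alpha,\alpha}$ is symmetric and $\mu=\nu$.

**Proof of Prop. 2.** Let $K=Q^{-1}$ on a finite or countable set, with $Q$ as in the statement. Put $f=K\alpha$, $g=K\beta$ and $h=\min(f,g)$.

We use the classical fact that a minimum of potentials is a potential. Where $h=f$, the sign condition gives $Qh\ge Qf=\alpha\ge0$, and likewise where $h=g$. Therefore
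$$h^\top Qh\le g^\top Qh=\beta(h)\le\beta(f)=\langle\alpha,\beta\rangle.$$
By Cauchy–Schwarz, $\sigma(h)=(K\sigma)^\top Qh\le\|\sigma\|\sqrt{\langle\alpha,\beta\rangle}$. So $B(K)=1$. For a Green kernel, apply this argument on a finite set containing the three supports.

Conversely, suppose $Q=K_V^{-1}$ has $Q_{xy}>0$ for some $x\neq y$. Then $Z=V\setminus\{x,y\}$ is nonempty, since $K(x,y)>0$. Let $e_x,e_y$ be the components of $\delta_x,\delta_y$ orthogonal to all measures on $Z$. Both $Ke_x$ and $Ke_y$ vanish on $Z$. The Gram matrix of $e_x,e_y$ is the inverse of the $\{x,y\}$ block of $Q$, so $\langle e_x,e_y\rangle<0$.

Let $\sigma$ be the counting measure on $Z$. For small $s>0$, the measures $\alpha=\sigma+se_x$ and $\beta=\sigma+se_y$ are nonnegative. The numerator in (2) is $\|\sigma\|^2$, while $\langle\alpha,\beta\rangle<\|\sigma\|^2$. Hence $B(K)>1$. ∎

**Proof of Prop. 3.** With $u=\sqrt\rho\,e^{\theta}$ and $v=\sqrt\rho\,e^{-\theta}$,
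$$L_{\mu,\nu}=1+\mu(\log u)+\nu(\log v)-u^\top Qv.$$
By (1), the positive vectors $u=K\beta$, $v=K\alpha$ form a critical point with value $F(\mu,\nu)$. When $\mu=\nu$ we may take $u=v$. The function $L_{\mu,\nu}$ is concave in $\rho$ and convex in $\theta$, so this critical point is a saddle point. ∎

### B. Proof of Lemma 1

**Step 1: the lower bound on $W$.** By homogeneity assume $z=1$, so that $x=1+at$ and $y=1-bt$ for some $t$. Put $M(t)=W-x^ay^b$. Differentiation gives $M(0)=M'(0)=0$ and
$$M''=\frac{ab}{x^2y^2}\big(x^ay^b-aXy^2-bYx^2\big)=\frac{ab}{xy}\big(g^{-1}-ag^{1/a}-bg^{1/b}\big),\qquad g=x^by^a.$$
Since $g\le bx+ay=1$, we have $M''\ge0$. Hence $M\ge0$.

**Step 2: upper bounds on $X$ and $Y$.** Put $u=(x-y)/(x+y)\in(-1,1)$. We claim
$$X/x\le2+2bu-(1-u^2)^b,\qquad Y/y\le2-2au-(1-u^2)^a.\tag{5}$$
By symmetry it suffices to prove the first bound. With $\delta=b-a$,
$$P(u):=\frac Xx=\Big(\frac{1+u}{1+\delta u}\Big)^{b/a},\qquad \frac{P'}{P}=\frac{2b}{(1+u)(1+\delta u)}.$$
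Let $R(u)=\big(2+2bu-(1-u^2)^b\big)/P(u)$, so that $R(0)=1$. The derivative $R'$ is a positive multiple of
$$\frac{(1-u^2)^b(1+\delta u^2)}{1-u}-(1-\delta u^2).$$
Comparing the logarithms of these two terms, $R'$ has the sign of $\operatorname{artanh}u+E_\delta$, where
$$E_\delta=2\operatorname{artanh}(\delta u^2)+\tfrac\delta2\log(1-u^2).$$
On $0\le\delta\le1$ the function $E_\delta$ is convex in $\delta$, with $E_0=0\le E_1$. Therefore
$$\tfrac12\log(1-u^2)\le E_\delta\le E_1=\log(1+u^2)-\tfrac12\log(1-u^2).$$
Now $\operatorname{artanh}|u|=\log(1+|u|)-\frac12\log(1-u^2)$, and $E_\delta$ is odd in $\delta$. So $|E_\delta|\le\operatorname{artanh}|u|$ for all $|\delta|\le1$. It follows that $uR'(u)\ge0$ and $R\ge1$, which is (5).

**Step 3: a nonnegative quadratic form.** For a tangent vector $(dx,dy)=(x\xi,y\zeta)$, put
$$s=d\log z,\qquad p=a\,d\log X=\xi-bs,\qquad q=b\,d\log Y=\zeta-as,$$
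and consider the quadratic form
$$\mathcal R=2ax\xi^2+2by\zeta^2-2abzs^2-Xp^2-Yq^2.$$
From $zs=bx\xi+ay\zeta$ we get $ab(x+y)s=bxp+ayq$. The first three terms of $\mathcal R$ sum to $2axp^2+2byq^2+4abs(xp+yq)$. Eliminating $s$,
$$\mathcal R=(2+2bu-X/x)\,xp^2+(2-2au-Y/y)\,yq^2+2\sqrt{(1-u^2)xy}\;pq.$$
By (5),
$$\mathcal R\ge\big((1-u^2)^{b/2}\sqrt x\,p+(1-u^2)^{a/2}\sqrt y\,q\big)^2\ge0.$$

**Step 4: contraction.** At $e=(\xi,\zeta)=(1,1)$ we have $(s,p,q)=(1,a,b)$. The bilinear form of $\mathcal R$ thus satisfies $\mathcal R(e,e)=W$ and $\mathcal R(e,\cdot)=dW$. Cauchy–Schwarz gives $(dW)^2\le W\mathcal R$, that is,
$$\frac{(dW)^2}W+a^2\frac{(dX)^2}X+b^2\frac{(dY)^2}Y+2ab\frac{(dz)^2}z\le2a\frac{(dx)^2}x+2b\frac{(dy)^2}y.$$
So the map
$$\big(\sqrt{2ax},\sqrt{2by}\big)\longmapsto\big(\sqrt W,\ a\sqrt X,\ b\sqrt Y,\ \sqrt{2abz}\big)$$
is 1-Lipschitz on the open quadrant. It preserves Euclidean norms by the definition of $W$. It therefore does not decrease inner products, which is (3). ∎

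### C. Proof of Theorem 1

Suppose first that the three measures are supported in a finite set $V$. Write $F_{ij},S_{ij},L_{ij}$ for the quantities attached to $(\mu_i,\mu_j)$. For $a,b>0$ with $a+b=1$, put
$$\mathcal D:=2aS_{12}+2bS_{23}-2abS_{13}=F_{22}+a^2F_{11}+b^2F_{33}+2abF_{13}-2aF_{12}-2bF_{23}.$$
Take $x=\rho^*_{12}$, $y=\rho^*_{23}$ and $\theta=\theta^*_{13}$ from Prop. 3. Define $z,X,Y,W$ at each point of $V$ by Lemma 1. Then
$$\mathcal D\ge L_{22}(W,0)+a^2L_{11}(X,0)+b^2L_{33}(Y,0)+2abL_{13}(z,\theta)-2aL_{12}(x,b\theta)-2bL_{23}(y,a\theta).$$
We examine the right side term by term.

- The constants and the terms linear in $\theta$ cancel.
- The terms containing $Q_{ii}$ cancel by the definition of $W$.
- The logarithms integrated against $\mu_1$ sum to $a^2\log X+ab\log z-a\log x=0$. Those against $\mu_3$ vanish likewise.
- The logarithms integrated against $\mu_2$ sum to $\log W-a\log x-b\log y\ge0$.

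It remains to consider the coefficient of $|Q_{ij}|$. Use unprimed letters at $i$, primed letters at $j$, and put $\vartheta=\theta_i-\theta_j$. The coefficient is
$$\sqrt{WW'}+a^2\sqrt{XX'}+b^2\sqrt{YY'}+2ab\sqrt{zz'}\cosh\vartheta-2a\sqrt{xx'}\cosh b\vartheta-2b\sqrt{yy'}\cosh a\vartheta.$$
For $0\le t\le1$ we have $\cosh t\vartheta-1\le t^2(\cosh\vartheta-1)$. Together with (3), this bounds the coefficient below by
$$2ab(\cosh\vartheta-1)\big(\sqrt{zz'}-b\sqrt{xx'}-a\sqrt{yy'}\big),$$
which is nonnegative by Cauchy–Schwarz.

Thus $\mathcal D\ge0$, or $S_{13}\le S_{12}/b+S_{23}/a$. The infimum of the right side over $a+b=1$ is $(\sqrt{S_{12}}+\sqrt{S_{23}})^2$.

For compactly supported measures, choose a Borel map $T$ with finite range such that $|c(Tx,Ty)-c(x,y)|\le\eta$ on the union of the supports. Replacing $c$ by the step cost $c(T\cdot,T\cdot)$ changes $\mathcal W_\epsilon(\mu,\nu)$ by at most $\eta$. The new value equals $\mathcal W_\epsilon(T_\#\mu,T_\#\nu)$. Indeed, pushing a coupling forward does not increase its relative entropy, and a coupling of the images lifts to one with a step density and equal relative entropy. Letting $\eta\to0$ completes the proof. ∎

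### D. Proof of Theorem 2

Suppose that $\alpha_0,\beta_0,\sigma$ give a ratio $M+2$ in (2), with $M>(15\kappa)^3$. Put $\eta=M^{-2/3}<1/225$.

**Step 1: disjoint supports.** Let $A=\{K\alpha_0\ge K\beta_0\}$, $\alpha=\mathbf 1_A\alpha_0$ and $\beta=\mathbf 1_{A^c}\beta_0$. Then
$$\|\alpha_0-\alpha\|^2\le(\alpha_0-\alpha)(K\alpha_0)\le(\alpha_0-\alpha)(K\beta_0)\le\langle\alpha_0,\beta_0\rangle,$$
and the same bound holds for $\|\beta_0-\beta\|^2$. Put $h=\min(K\alpha,K\beta)$ and $\gamma=\langle\alpha,\beta\rangle$. Since
$$\min(K\alpha_0,K\beta_0)\le h+K(\alpha_0-\alpha)+K(\beta_0-\beta),$$
Cauchy–Schwarz gives $\sigma(h)\ge M\|\sigma\|\sqrt{\langle\alpha_0,\beta_0\rangle}$. In particular $\alpha,\beta\ne0$ and $\sigma(h)\ge M\|\sigma\|\sqrt\gamma$.

Rescale $\sigma$ so that $\|\sigma\|^2=\eta\gamma$. Then $\sigma(h)\ge\gamma/\eta$. Put $\omega=\alpha+\beta$, and rescale $\alpha,\beta,\sigma$ by a common factor so that $\langle\omega,\omega+\sigma\rangle=1$.

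**Step 2: a cheap detour.** Let $t=10\gamma/\sigma(h)\le10\eta<1$, and define
$$\pi_0=\Gamma_{\omega,\omega+\sigma},\qquad \pi=\pi_0+t\big(\Gamma_{\beta,\;\sigma h/K\beta}-\Gamma_{\alpha,\;\sigma h/K\alpha}\big).$$
These are probability measures with the same second marginal, which we call $\mu_2$. Let $\mu_1$ and $\mu_3$ be their respective first marginals. Then
$$\mu_1(A)-\mu_3(A)=10\gamma,\qquad|\pi-\pi_0|\le t\pi_0,\qquad\textstyle\sum|\pi-\pi_0|=20\gamma.$$
Hence $\mathrm{KL}(\pi\,|\,\pi_0)\le\sum(\pi-\pi_0)^2/\pi_0\le200\eta\gamma$. Applying Prop. 1 with the pair $(\omega,\omega+\sigma)$,
$$\sqrt{S_{12}}+\sqrt{S_{23}}\le\big(\sqrt{0.5}+\sqrt{200.5}\big)\sqrt{\eta\gamma}\le15\sqrt{\eta\gamma}.\tag{6}$$

**Step 3: the self-transport of the endpoints.** Put $\mu_0=\omega\cdot K\omega$ and $s_0=K\sigma/K\omega$. For every function $\varphi$ we have $\|\varphi\omega\|^2\le\mu_0(\varphi^2)$, because $2\varphi(x)\varphi(y)\le\varphi(x)^2+\varphi(y)^2$. Thus
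$$\mu_0(s_0^2)=\langle s_0\omega,\sigma\rangle\le\mu_0(s_0^2)^{1/2}\|\sigma\|,$$
so $\mu_0(s_0^2)\le\eta\gamma$.

Let $\mu$ be $\mu_1$ or $\mu_3$. Both $\pi_0$ and $\pi$ lie between $\Gamma_{\omega,\omega}$ and $\Gamma_{\omega,\omega+2\sigma}$, so $\mu=(1+s)\mu_0$ with $0\le s\le2s_0$. Write $\alpha_\mu=r\omega$. By (1), $rK(r\omega)=(1+s)K\omega$ on the support of $\omega$, and so
$$0\le\|(r-1)\omega\|^2=\mu_0\Big(\frac{(r-1)s-(r-1)^2}{r}\Big).$$
For $I=\mu_0((r-1)_+^2/r)$, this gives
$$I\le\mu_0\big((r-1)_+s/r\big)\le\sqrt{I\,\mu_0(s^2)},$$
hence $I\le4\eta\gamma$. The set $D=\{r>2\}$ therefore satisfies $\mu_0(D)\le8\eta\gamma$, and
$$\mu(D)\le\mu_0(D)+\sqrt{\mu_0(D)\,\mu_0(s^2)}\le14\eta\gamma.$$
Denote the sets obtained for $\mu_1$ and $\mu_3$ by $D_1$ and $D_3$.

**Step 4: an expensive direct route.** Let $E=(A\setminus D_1)\times(A^c\setminus D_3)$. Every coupling of $\mu_1$ and $\mu_3$ gives $E$ mass at least $10\gamma-28\eta\gamma\ge9\gamma$. On the other hand, $\Gamma_{\alpha_{\mu_1},\alpha_{\mu_3}}(E)\le4\langle\alpha,\beta\rangle=4\gamma$.

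Since $\mathrm{KL}(p\,|\,q)\ge\sum_E(\sqrt p-\sqrt q)^2$, Prop. 1 yields
$$S_{13}\ge\big(\sqrt{9\gamma}-\sqrt{4\gamma}\big)^2=\gamma.$$
With (4) and (6), this gives $1\le15\kappa M^{-1/3}$, a contradiction. ∎

### E. Proof of Theorem 3

We may restrict to a line and take $\tau=1$. Suppose that the triangle inequality holds.

**Step 1: expansion at a Dirac mass.** Fix a finite set $V$ and a point $o\notin V$. Dividing $K(x,y)$ by $K(x,o)K(o,y)$ leaves $S$ unchanged. The new kernel is $1+N$ with $N(o,\cdot)=0$. Below, $F$ refers to this kernel.

Let $\mu,\nu$ have restrictions $u,v$ to $V$, with their remaining mass at $o$. Let $p,q$ be the restrictions to $V$ of $\alpha/\alpha(1)$ and $\beta/\beta(1)$. Then (1) becomes
$$p=\frac{(1+p^\top Nq)\,u}{1+Nq},\qquad q=\frac{(1+p^\top Nq)\,v}{1+Np},$$
$$F=u\big(\log(1+Nq)\big)+v\big(\log(1+Np)\big)-\log(1+p^\top Nq).$$
By the implicit function theorem, $F$ extends analytically to signed $(u,v)$ near zero. Put $f=Nu$ and $g=Nv$. Then $p=u-ug+O_3$ and $q=v-vf+O_3$, where $O_j$ denotes terms of degree at least $j$. Substitution gives
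$$F=u^\top Nv-\tfrac12u(g^2)-\tfrac12v(f^2)+\tfrac13u(g^3)+\tfrac13v(f^3)+\tfrac12(u^\top Nv)^2+(ug)^\top N(vf)+O_5.$$

The triangle inequality implies $S_{13}\le2S_{12}+2S_{23}$. Equivalently, $\sum t_it_jF_{ij}\ge0$ for $t=(1,-2,1)$. Apply this along the curve $u_0+su+s^2w$ at $s=-h,0,h$, where $u_0>0$ is small and $u,w$ are arbitrary signed measures on $V$. Divide by $h^4$, let $h\to0$, and then let $u_0\to0$.

This shows that the coefficient of $s^2s'^2$ in $F(su+s^2w,\,s'u+s'^2w)$ is nonnegative:
$$w(f^2)\le w^\top Nw+\tfrac12(u^\top Nu)^2+(uf)^\top N(uf),\qquad f=Nu.\tag{7}$$

**Step 2: high frequencies.** Put $m=2/\epsilon$ and let $o\to\infty$. Then (7) holds for
$$N(x,y)=e^{m+mk(x,y)}-1=e^m-1+\int e^{i\xi(x-y)}\lambda(\xi)\,d\xi,\qquad\lambda(\xi)=e^m\sum_{n\ge1}\frac{m^n}{n!}\frac{e^{-\xi^2/4n}}{\sqrt{4\pi n}}.$$
By Riemann sums, it extends to Schwartz densities $u,w$.

Fix a real even Schwartz function $\varphi$ whose Fourier transform is nonnegative, supported in $[-1,1]$ and positive at zero. For $\xi\ge2$ and $t>0$, take
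$$u=\varphi(x)\cos\xi x,\qquad w=t\varphi(x)\cos2\xi x.$$
Both have integral zero. Below, $C$ denotes constants independent of $\xi$ and $t$.

Since $\lambda$ decreases on $[0,\infty)$, we have $\|f\|_\infty\le C\lambda(\xi-1)$. The right side of (7) is therefore at most $Ct^2\lambda(2\xi-1)+C\lambda(\xi-1)^2$. The Fourier transforms of $w$ and $f$ are nonnegative, so Parseval's identity bounds the left side below by $C^{-1}t\lambda(\xi+1)^2$. Optimizing in $t$ gives
$$\lambda(\xi+1)^4\le C\,\lambda(2\xi-1)\,\lambda(\xi-1)^2.\tag{8}$$

**Step 3: contradiction.** The function $\ell(\xi)=\log(\lambda(0)/\lambda(\xi))$ is nonnegative and increasing for $\xi\ge0$. Keeping the term $n=\lceil\xi\rceil$ in $\lambda$ shows that $\ell(\xi)=O(\xi\log\xi)$. By (8),
$$\ell(2\xi-1)+2\ell(\xi-1)\le4\ell(\xi+1)+C.$$
Integrate over $[2,T]$ and put $I(T)=\int_0^T\ell$. This gives $I(2T)\le4I(T)+O(T\log T)$, so $I(2^j)/4^j$ is bounded. Hence $\ell(T)\le I(2T)/T=O(T)$, and $\lambda$ decays at most exponentially.

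However, for every $R>0$,
$$\int e^{R\xi}\lambda(\xi)\,d\xi=e^m\sum_{n\ge1}\frac{m^ne^{nR^2}}{n!}<\infty.$$
This is a contradiction. ∎

### F. Proofs of the corollaries

**Proof of Cor. 1.** By Thm. 1, it suffices to check that $K$ is a Green kernel. These checks are standard in potential theory.

(a) A finite subset lies in a finite rooted subtree, with root $o$. Put $r_e=e^{-\mathrm{length}(e)/\epsilon}$. Then $K$ is the covariance of the unit-variance Gaussian autoregression with coefficient $r_e$ along each edge. Its inverse has quadratic form
$$f(o)^2+\sum_e\frac{(f(\mathrm{child})-r_ef(\mathrm{parent}))^2}{1-r_e^2}.$$
The off-diagonal coefficients are nonpositive, so Prop. 2 applies.

(b) The function $e^{-\psi/\epsilon}$ is completely monotone, hence a mixture of exponentials $e^{-\lambda r}$ with $\lambda\ge0$ [13]. It is nonconstant, so $K$ is strictly positive definite. Each ratio in (2) is continuous in the kernel values. It therefore suffices to treat finite mixtures with distinct $\lambda>0$, restricted to a lattice $h\mathbb Z$.

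Put $\ell=2-2\cos\xi$. For $0<r<1$, convolution with $r^{|n|}$ has as its symbol a positive multiple of $1/(\ell+(1-r)^2/r)$, and $(1-r)^2/r$ ranges over $(0,\infty)$. So $K$ has symbol
$$R(\ell)=\sum_j\frac{w_j}{\ell+\ell_j},\qquad w_j,\ell_j>0.$$
This rational function decreases between its poles. Its zeros $-\ell_j'$ are thus simple and negative, one between each pair of consecutive poles. Consequently
$$\frac1{R(\ell)}=C_1\ell+C_0-\sum_j\frac{w_j'}{\ell+\ell_j'},\qquad C_1,w_j'>0.$$
This is the symbol of an operator with nonpositive off-diagonal entries, and Prop. 2 applies.

(c) Apply Prop. 2 with $Q=D+\Lambda$. Connectedness gives $K>0$. ∎

**Proof of Cor. 2.** The first assertion rests on a variant of a result of Johnson and Smith [7], which we prove directly. Adding the gap inequalities for $(x,y,z)$ and $(y,x,z)$ gives $c(x,y)\ge\epsilon\log n$. So $K$ is strictly diagonally dominant, hence positive definite.

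We prove the sign condition by induction on $|V|$, the case $|V|\le2$ being clear. Fix distinct $x,z\in V$, and put $Z=V\setminus\{x,z\}$ and $w=K_Z^{-1}K(\cdot,x)|_Z$. By block inversion, the induction hypothesis on $Z\cup\{x\}$ gives $w\ge0$. Hence $w_y\le(K_Zw)_y=K(x,y)$, and
$$\sum_{y\in Z}w_yK(y,z)\le\sum_{y\in Z}K(x,y)K(y,z)\le K(x,z).$$
The $2\times2$ Schur complement of $K_Z$ thus has a nonnegative off-diagonal entry, so $(K_V^{-1})_{xz}\le0$. Thm. 1 applies.

For the second assertion, take a triple attaining the gap. Put $\alpha=\delta_x/K(x,y)$, $\beta=\delta_z/K(y,z)$ and $\sigma=\delta_y$. Then
$$B(K)\ge e^{-\operatorname{gap}(c)/(2\epsilon)}.\tag{9}$$
As $e^{8.5}>3377$, Thm. 2 applies.

For the third, let all off-diagonal costs equal $\epsilon\log n$, except $c(x,z)=\epsilon(\log n+18)$. Take $\alpha=\delta_x$, $\beta=\delta_z$, and let $\sigma$ be the counting measure on the other points. Then $\|\sigma\|^2\le2(n-2)$, and
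$$B(K)^2\ge\frac{n-2}{2n}\,e^{18}\ge\frac{e^{18}}4>3377^2.$$
Thm. 2 applies again. ∎

**Proof of Cor. 3.** By scaling take $\epsilon=1$. By Thm. 2, it suffices to show $B(K)=\infty$. For $p>1$, apply (9) to three equally spaced collinear points and let the spacing grow.

For $p=1$ and $d\ge2$, take $\alpha=\delta_{-n^2e_1}$, $\beta=\delta_{n^2e_1}$ and $\sigma=\sum_{j=1}^n\delta_{je_2}$. Each $je_2$ is within $n^2+\frac12$ of both endpoints, and $\|\sigma\|^2\le3n$. The ratio in (2) is at least $\sqrt{n/(3e)}$, which is unbounded. ∎

**Proof of Cor. 4.** Write $G=\int_0^\infty e^{-t}p_t\,dt$, where $p_t$ is the heat kernel of $\epsilon^2\Delta$. Define $G_h$ in the same way from the finite-difference Laplacian on $h\mathbb Z^d$, normalized as a density and extended as a step function. By Prop. 2 it is a Green kernel on the lattice. By Section C, the divergence with Gibbs kernel $G_h$ is nonnegative and its square root satisfies the triangle inequality. It remains to show that its transport values converge.

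By the local central limit theorem, the lattice heat kernels converge uniformly to $p_t$ for each $t>0$. Fatou's lemma then gives $\liminf_{h\to0}G_h\ge G$, together with a positive lower bound for $G_h$ on compact sets, uniform in small $h$. Both $G_h(x,\cdot)$ and $G(x,\cdot)$ have integral one, so they converge in $L^1$. As the densities are bounded, $G_h\,\mu\otimes\nu\to G\,\mu\otimes\nu$ in total variation.

The kernel $G$ is locally bounded below and locally in $L^q$ for some $q>1$. Hence
$$\mathcal W_\epsilon(\mu,\nu)=\epsilon\min_{\pi\in\Pi(\mu,\nu)}\int\log\frac{d\pi}{G\,d(\mu\otimes\nu)}\,d\pi,$$
and this value is finite. Joint lower semicontinuity of relative entropy and compactness of $\Pi(\mu,\nu)$ show that the lower limit of the values for $G_h$ is at least $\mathcal W_\epsilon(\mu,\nu)$. Fatou's lemma applied to $\int\log G_h\,d\pi$, with $\pi$ optimal for $G$, gives the matching upper limit. ∎
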